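\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\val}{\mathrm{val}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Symmetries of Maximal Strategy Restrictions\\ in Totally-Ordered-Time Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Can a restriction on strategies guarantee unique play, be impossible to relax, and still treat the players alike? We study finitely many players with a common set of at least two actions, in deterministic totally ordered time that has infima and is not well-ordered. Restrictions must allow all open-loop strategies. When action paths are unrestricted, we show that a group of permutations of the players is the symmetry group of a maximal restriction if and only if it contains no transposition. Thus no maximal restriction is anonymous, but one whose symmetries act transitively on the players exists whenever there are at least three players. The same holds for Borel paths in continuous time, and for step paths with infinitely many actions.
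\end{abstract}

\noindent\textbf{Keywords:} totally-ordered-time game; maximal strategy restriction; instantaneous reaction; symmetry group

\noindent\textbf{JEL classification codes:} C72; C73

\section{Introduction}\label{sec:introduction}

When time is continuous, strategies need not determine what happens. Suppose that each of two players plans to do, just after time $0$, whatever the other does just after time $0$. Then any common action is consistent with both plans. Yet either plan is harmless against an opponent who follows a fixed path. A modeler who wants a unique play must therefore decide which strategies to withhold, and from whom.

The usual answer is to impose one condition on everybody. \cite{BM} require inertia, and \cite{KR} require traceability and frictionality. \cite{K} observes that players should have access to both kinds of strategies. He gives three axioms that accommodate both and guarantee unique play in totally ordered time, and he asks whether natural weaker axioms would do the same.

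This paper asks where such weakening ends. Call a restriction \emph{admissible} if it allows all open-loop strategies and every allowed tuple has a unique play in every subgame. Call it \emph{maximal} if no player can be given another strategy without losing admissibility. Can a maximal restriction treat identical players alike? More generally, which permutations of the players can preserve it? If a restriction has too few symmetries, the device that makes the game well-defined also assigns the players different roles.

For time that is not well-ordered, we show that the only obstruction is the exchange of a single pair of players. No maximal restriction is invariant under a transposition. Conversely, every permutation group without transpositions is exactly the symmetry group of some maximal restriction. The converse assumes that a path can leave each time without a successor in infinitely many ways. This is automatic in Kawamori's model, in which all paths are possible. Two players can therefore never be treated alike by a maximal restriction. Three or more can: the restriction may be invariant under all even permutations, though not under all permutations. For three players we remove the assumption on paths. For four or more we show that it cannot be removed from the classification.

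The proof first reduces maximal restrictions to a static problem about reaction functions. The impossibility then comes from a copycat. If two players are interchangeable, the reaction that copies the other can be given to either of them, but not to both. The main work is the converse. For at least three players and any prescribed group, we construct a system of reactions to which nothing can be added except these copycats.

As in \cite{K}, play is deterministic and strategies need not be measurable. The axiom of choice is used throughout. The restrictions in the general existence result are built by transfinite recursion and are not given by a short list of axioms.

Section \ref{sec:model} sets up the model, and Section \ref{sec:results} states the results. Section \ref{sec:literature} compares them with earlier work, and Section \ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

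\section{Model}\label{sec:model}

Payoffs play no role. The primitives are as follows.
\begin{itemize}
\item $N=\{1,\dots,n\}$ is the set of players, with $n\ge 2$.
\item $(T,\le)$ is a nonempty totally ordered set of times in which every nonempty subset has an infimum.
\item $A$ is the action set of every player, with $|A|\ge 2$.
\item $P\subset A^T$ is a path space, as defined below.
\end{itemize}

Write $T_{<t}$, $T_{\le t}$, $T_{>t}$, $T_{\ge t}$ and $(t,s)$ for the usual intervals. Let $L$ be the set of $t\in T$ such that $T_{>t}$ is nonempty and has no minimum. An infimum that is not attained belongs to $L$. Hence $T$ is well-ordered if and only if $L=\emptyset$. For $t\in L$, two paths have the same \emph{germ} at $t$ if they agree on $(t,s)$ for some $s>t$. Let $[p]_t$ be the germ of $p$, and let $X_t:=\{[p]_t:p\in P\}$.

\begin{definition}
$P\subset A^T$ is a \emph{path space} if it contains the constant paths and every $p\in A^T$ such that $[p]_t\in X_t$ for all $t\in L$. It is \emph{rich} if $X_t$ is infinite for all $t\in L$.
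\end{definition}

A path space is closed under changing a path at one time. It is also closed under \emph{splicing}, that is, following one path on an initial segment of $T$ and another afterwards. There are three main examples.
\begin{itemize}
\item $P=A^T$, the case of \cite{K}. This space is rich. For $t\in L$, take a strictly decreasing, possibly transfinite, sequence in $T_{>t}$ with infimum $t$. Split it into infinitely many disjoint subsequences with the same infimum. Their indicator paths have distinct germs.
\item The Borel paths, when $T=[0,\infty)$ and $A$ is a measurable space. This is a path space because, from any family of intervals $(t,s_t)$ with $t\in T$ and $s_t>t$, countably many cover all but countably many times. It is rich by the preceding argument.
\item The \emph{step paths}, whose germs are all germs of constant paths. Here $X_t$ is a copy of $A$, so the space is rich if $A$ is infinite.
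\end{itemize}

Histories and strategies are defined as follows.
\begin{itemize}
\item $H:=P^N$ is the set of complete histories, and $[h]_t:=([h_i]_t)_{i\in N}$.
\item A \emph{strategy} is a map $\sigma:T\times H\to A$ such that $\sigma(t,h)$ depends only on $t$ and the restriction of $h$ to $T_{<t}$. It is \emph{open-loop} if there is $p\in P$ with $\sigma(t,h)=p(t)$ for all $t$ and $h$.
\item $g\in H$ is \emph{consistent} at $r$ with a tuple $(\sigma_i)_{i\in N}$ if $g_i(r)=\sigma_i(r,g)$ for all $i$.
\item A \emph{play} of the tuple in the subgame $(t,h)\in T\times H$ is a $g\in H$ that agrees with $h$ on $T_{<t}$ and is consistent at every $r\ge t$.
\end{itemize}

\begin{definition}
A \emph{restriction} is a tuple $R=(R_i)_{i\in N}$ of sets of strategies. It is \emph{admissible} if each $R_i$ contains all open-loop strategies and each member of $\prod_i R_i$ has exactly one play in every subgame. It is \emph{maximal} if it is maximal among admissible restrictions under componentwise inclusion.
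\end{definition}

A permutation $\gamma\in\Sym(N)$ acts on tuples indexed by $N$ by $\gamma x:=x\circ\gamma^{-1}$. It acts on strategies by $(\gamma\sigma)(t,h):=\sigma(t,\gamma^{-1}h)$.

\begin{definition}
The \emph{symmetry group} of $R$ consists of the $\gamma\in\Sym(N)$ such that $\gamma R_i=R_{\gamma(i)}$ for all $i$. $R$ is \emph{anonymous} if this group is $\Sym(N)$, and \emph{fair} if this group is transitive on $N$.
\end{definition}

\section{Results}\label{sec:results}

Our main result identifies the symmetry groups of maximal restrictions.

\begin{theorem}\label{thm:main}
Suppose that $T$ is not well-ordered.
\begin{enumerate}[(i)]
\item The symmetry group of a maximal restriction contains no transposition.
\item If $P$ is rich, every subgroup of $\Sym(N)$ that contains no transposition is the symmetry group of some maximal restriction.
\end{enumerate}
\end{theorem}
\begin{proof}
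See Appendix \ref{app:main}.
\end{proof}

In particular, anonymity and fairness behave differently.

\begin{corollary}\label{cor:fair}
An anonymous maximal restriction exists if and only if $T$ is well-ordered. If $T$ is not well-ordered and $P$ is rich, a fair maximal restriction exists if and only if $n\ge3$.
\end{corollary}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The next result concerns path spaces that need not be rich. For $n\ge4$, any two players are exchanged by an even permutation. Part (ii) therefore shows that richness cannot be dropped from Theorem \ref{thm:main}(ii).

\begin{theorem}\label{thm:finite}
Suppose that $T$ is not well-ordered.
\begin{enumerate}[(i)]
\item If $n=3$, a fair maximal restriction exists for every path space.
\item If $|A|=2$ and $P$ consists of the step paths, then for every maximal restriction there are two players whom none of its symmetries exchanges.
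\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:finite}.
\end{proof}

These results rest on a static description of what happens just after a time in $L$. Let $X$ be a nonempty set. A \emph{reaction} for $i$ is a set $G\subset X^N$ that is the graph of a function giving $x_i$ in terms of $x_{-i}$. The \emph{constant} reactions for $i$ are the sets $\{x:x_i=c\}$. For $j\ne i$, the \emph{copycat} is $D_{ij}:=\{x:x_i=x_j\}$.

\begin{definition}
A \emph{reaction system} on $X$ is a tuple $S=(S_i)_{i\in N}$, where $S_i$ is a set of reactions for $i$ containing the constant ones, such that $\bigcap_i G_i$ is a singleton whenever $G_i\in S_i$ for all $i$. A reaction $G$ for $i$ is \emph{addable} if replacing $S_i$ by $S_i\cup\{G\}$ gives a reaction system.
\end{definition}

Maximality and symmetry groups are defined as for restrictions. Thus $S$ is maximal if and only if each $S_i$ contains all addable reactions for $i$. Maximal systems exist by Zorn's lemma.

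A \emph{node} of time $t\in L$ is a pair $\nu=(t,h|_{T_{\le t}})$ with $h\in H$. A history \emph{extends} $\nu$ if it agrees with $h$ on $T_{\le t}$. A strategy $\sigma$ \emph{fits} $\nu$ for $i$ if $\sigma(t,h)=h_i(t)$. Define
\[
G_i(\sigma,\nu):=\bigl\{[g]_t: g\in H\text{ extends }\nu,\ (\exists s>t)(\forall r\in(t,s))\ g_i(r)=\sigma(r,g)\bigr\}.
\]
A \emph{family} $\mathbf S=(S^\nu)$ assigns a reaction system on $X_t$ to every node $\nu$ of every time $t\in L$. It defines a restriction $R(\mathbf S)$ by
\[
R_i(\mathbf S):=\{\sigma: G_i(\sigma,\nu)\in S_i^\nu\text{ for every node }\nu\text{ that }\sigma\text{ fits for }i\}.
\]

Choosing a maximal restriction amounts to choosing a maximal reaction system separately at each node.

\begin{proposition}\label{prop:reduction}
The map $\mathbf S\mapsto R(\mathbf S)$ is a bijection from the families of maximal reaction systems onto the maximal restrictions. A permutation $\gamma$ is a symmetry of $R(\mathbf S)$ if and only if $\gamma S_i^\nu=S_{\gamma(i)}^{\gamma\nu}$ for all $i$ and $\nu$.
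\end{proposition}
\begin{proof}
See Appendix \ref{app:reduction}.
\end{proof}

When two players are interchangeable, the copycat is always harmless and always missing.

\begin{proposition}\label{prop:copycat}
Let $|X|\ge2$, and let the transposition $(i\,j)$ be a symmetry of a reaction system $S$ on $X$. Then $D_{ij}$ is addable for $i$, and $D_{ij}\notin S_i$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:copycat}.
\end{proof}

On an infinite set and with at least three players, symmetry forces nothing else to be missing.

\begin{proposition}\label{prop:construction}
Let $n\ge3$, let $X$ be infinite, and let $\Gamma$ be any subgroup of $\Sym(N)$. There is a reaction system $S$ on $X$ with symmetry group $\Gamma$ such that, for each $i$, the addable reactions outside $S_i$ are exactly the $D_{ij}$ with $(i\,j)\in\Gamma$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:construction}.
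\end{proof}

\section{Relationship with literature}\label{sec:literature}

\cite{K} considers a strategy $\sigma$ of player $i$ defined on all histories in $(A^T)^N$. Call such a history $g$ \emph{$t$-consistent} if $g_i(r)=\sigma(r,g)$ for all $r\ge t$. His axioms require the following for every $t$.
\begin{enumerate}[(K1)]
\item For each $h$, some $t$-consistent $g$ agrees with $h$ on $T_{<t}$ and has $g_{-i}=h_{-i}$.
\item If $g$ is $t$-consistent, the partition of $T_{\ge t}$ into maximal connected sets on which $g_i$ is constant is well-ordered by time.
\item If $T_{>t}\ne\emptyset$ and two $t$-consistent histories agree on $T_{<t}$, their $i$th components agree on $T_{<s}$ for some $s>t$.
\end{enumerate}
He proves that these axioms cover the inertial strategies of \cite{BM} and, in the deterministic setting, the traceable and frictional strategies of \cite{KR}. Every maximal restriction keeps all of these strategies, so the fair restrictions found here are relaxations of his.

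\begin{proposition}\label{prop:kawamori}
If $\sigma$ satisfies (K1)--(K3) for $i$, then $\sigma|_{T\times H}\in R_i$ for every maximal restriction $R$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:kawamori}.
\end{proof}

Theorem \ref{thm:main}(i) also limits the possible answers to his question. Unless time is well-ordered, any anonymous axioms that define an admissible restriction exclude a strategy that one player could safely be given.

The closest earlier work on maximality is \cite{S}, who obtains maximal strategy sets in a continuous-time framework with moves indexed by ordinals. Ordinal-indexed moves are also used by \cite{ENS}. Our notion of maximality ranges over all maps from past play to current actions, and our theorems make no assertion about those frameworks. \cite{AR} and \cite{R} study which extensive forms yield a unique outcome for every strategy tuple. We know of no earlier determination of the symmetry groups of maximal restrictions or of maximal reaction systems.

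Several ingredients have precedents. The argument for Lemma \ref{lem:local}, by a first time of disagreement and a longest partial play, is standard; compare \cite{K} and the fixed-point theory of \cite{ML}. Responding to a germ through a chosen representative resembles the prediction strategies of \cite{HT}. Reaction functions are studied as strategies by \cite{GH}, who allow missing and multiple fixed points. That three agents can have a unique outcome without any order of moves goes back to \cite{W}. The binary system in Appendix \ref{app:finite} is the process of Ara\'ujo and Feix and of \cite{BW}. Finally, Lemma \ref{lem:solve} uses the familiar device of solving recursive equations by infinite trees \citep{EBT}.

\section{Conclusion}\label{sec:conclusion}

For rich path spaces and time that is not well-ordered, the symmetry groups of maximal restrictions are exactly the permutation groups without transpositions. Two questions remain open. The first is which groups occur for step paths with finitely many actions and at least four players. The second is whether the restrictions in Theorem \ref{thm:main}(ii) can be described explicitly.

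\appendix
\section*{Appendix}

\section{Lemmas}\label{app:lemmas}

Let $\nu$ be a node of time $t$. By splicing, every $x\in X_t^N$ is the germ of a history extending $\nu$. Two such histories agree on $T_{<s}$ for some $s>t$. Hence any one of them can be used to test whether $x\in G_i(\sigma,\nu)$.

\begin{lemma}\label{lem:local}
A tuple $(\sigma_i)_{i\in N}$ has exactly one play in every subgame if and only if $\bigcap_iG_i(\sigma_i,\nu)$ is a singleton at every node $\nu$ such that each $\sigma_i$ fits $\nu$ for $i$.
\end{lemma}
\begin{proof}
Suppose that plays exist and are unique, and let all the strategies fit $\nu=(t,h|_{T_{\le t}})$. The play $g$ in $(t,h)$ extends $\nu$, so $[g]_t$ lies in the intersection. Let $x$ be any point of the intersection, and let $g'$ extend $\nu$ with germ $x$. Since $N$ is finite, $g'$ is consistent at $t$ and on $(t,s)$ for some $s>t$. The play in $(s,g')$ is then a play in $(t,h)$, so it equals $g$. Hence $x=[g]_t$.

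Conversely, suppose that the intersections are singletons, and fix $(t,h)$. Call $(I,g)$ a \emph{partial play} if $I\supset T_{<t}$ is an initial segment of $T$, and $g\in H$ agrees with $h$ on $T_{<t}$ and is consistent on $I\cap T_{\ge t}$.

Any two partial plays $(I,g)$ and $(I',g')$ agree on $I\cap I'$. Otherwise, let $r\ge t$ be the infimum of the times in $I\cap I'$ at which they differ. They agree before $r$, and hence at $r$. The infimum is therefore not attained, and $r\in L$. All the strategies fit the node $(r,g|_{T_{\le r}})$, and both $[g]_r$ and $[g']_r$ lie in its intersection. So these germs are equal, which contradicts the definition of $r$. In particular, there is at most one play.

Let $J$ be the union of the segments of all partial plays. Define $g$ by their common values on $J$ and by a constant outside $J$. Each germ of $g$ is constant or is a germ of a partial play. Hence $g\in H$, and $(J,g)$ is a partial play. Suppose that $J\ne T$, and let $r:=\inf(T\setminus J)\ge t$.
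\begin{itemize}
\item If $r\notin J$, then $J=T_{<r}$. Changing each $g_i(r)$ to $\sigma_i(r,g)$ gives a partial play on $T_{\le r}$.
\item If $r\in J$, then $J=T_{\le r}$ and $r\in L$. A history that extends $(r,g|_{T_{\le r}})$ with germ in the intersection gives a partial play on $T_{<s}$ for some $s>r$.
\end{itemize}
Both cases contradict the definition of $J$. Thus $g$ is a play.
\end{proof}

\begin{lemma}\label{lem:realization}
Let $\nu$ be a node of time $t$, and let $G$ be a reaction for $i$ on $X_t$. There is a strategy $\sigma$ that fits $\nu$ for $i$, such that $G_i(\sigma,\nu)=G$ and $G_i(\sigma,\nu')$ is a constant reaction for every node $\nu'\ne\nu$.
\end{lemma}
\begin{proof}
Let $G$ be the graph of $\varphi$, and let $a$ be the action of $i$ at $t$ in $\nu$. For each $c\in X_t$, choose $p_c\in P$ with germ $c$. Put
\[
\sigma(r,g):=\begin{cases}
p_{\varphi([g_{-i}]_t)}(r)&\text{if $r>t$ and $g$ extends $\nu$,}\\
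a&\text{otherwise.}
\end{cases}
\]
This is a strategy, because the past at any $r>t$ determines the germs at $t$. It fits $\nu$, and $G_i(\sigma,\nu)=G$.

Let $\nu'\ne\nu$ have time $t'$. If $t'<t$, then $\sigma$ prescribes $a$ on $(t',t)$. If $t'\ge t$, then after $t'$ it follows one and the same path of $P$ on all histories extending $\nu'$. In both cases $G_i(\sigma,\nu')$ is constant.
\end{proof}

\section{Proof of Proposition \ref{prop:reduction}}\label{app:reduction}

At a node of time $t$, the open-loop strategy with path $p$ gives the constant reaction $[p]_t$. By Lemma \ref{lem:local}, $R(\mathbf S)$ is therefore admissible for every family $\mathbf S$.

For an admissible $R$, put
\[
S_i^\nu(R):=\{G_i(\sigma,\nu):\sigma\in R_i\text{ fits $\nu$ for $i$}\}.
\]
This set contains all constant reactions, because a path can have any value at $t$ together with any germ in $X_t$. Lemma \ref{lem:local}, applied with open-loop strategies for the other players, shows that all its members are reactions for $i$. The same lemma shows that $S^\nu(R)$ is a reaction system. Let $\mathbf S(R)$ be the resulting family.

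Both maps preserve componentwise inclusion. We have $R\subset R(\mathbf S(R))$ by definition, and $\mathbf S(R(\mathbf S))=\mathbf S$ by Lemma \ref{lem:realization}.

Let $R$ be maximal. Then $R=R(\mathbf S(R))$. If $\mathbf S(R)\subset\mathbf S'$, then $R\subset R(\mathbf S')$, so $R=R(\mathbf S')$ and $\mathbf S(R)=\mathbf S'$. Thus each $S^\nu(R)$ is maximal. Conversely, let each $S^\nu$ be maximal, and let $R'\supset R(\mathbf S)$ be admissible. Then $\mathbf S(R')\supset\mathbf S$, so $\mathbf S(R')=\mathbf S$ and $R'\subset R(\mathbf S)$. This proves the bijection.

Finally, $\sigma$ fits $\nu$ for $i$ if and only if $\gamma\sigma$ fits $\gamma\nu$ for $\gamma(i)$, and $G_{\gamma(i)}(\gamma\sigma,\gamma\nu)=\gamma G_i(\sigma,\nu)$. So both maps commute with permutations of the players, which gives the last assertion.\qed

\section{Proof of Proposition \ref{prop:copycat}}\label{app:copycat}

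Let $\tau:=(i\,j)$ and $G\in S_j$, so that $\tau G\in S_i$. We claim that
\[
D_{ij}\cap G=\tau G\cap G.
\]
A point of the left side is fixed by $\tau$, and so lies in the right side. If $x$ lies in the right side, so does $\tau x$. These two points also lie in the constant reactions with values $x_k$ for $k\ne i,j$. Since $S$ is a reaction system, $x=\tau x$. This proves the claim.

Hence, against any reactions of the other players in $S$, the copycat $D_{ij}$ has the same intersection as some member of $S_i$. So it is addable. If $D_{ij}\in S_i$, then $D_{ij}=\tau D_{ij}\in S_j$. With constants for the remaining players, this gives an intersection with $|X|\ge2$ points, a contradiction.\qed

\section{Proof of Proposition \ref{prop:construction}}\label{app:construction}

Let $\kappa:=|X|$. It suffices to construct the system on some set of cardinality $\kappa$. We build the set and the reactions together, using two operations. The first supplies a missing intersection point. The second gives every player other than $i$ a reaction through two chosen points, so that no reaction for $i$ through both points is addable.

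\paragraph{States}

A \emph{state} consists of a set $V$ of \emph{values} and a set of \emph{symbols}. Each symbol $f$ has an owner $o(f)\in N$ and a set $E_f\subset V^N$. We use the following terms.
\begin{itemize}
\item For $x\in V^N$, $\val(x)$ is the set of its coordinates. A \emph{rearrangement} of $x$ is a point $\pi x$ with $\pi\in\Sym(N)$.
\item An \emph{entry} is a pair $(f,x)$ with $x\in E_f$. Its \emph{output} is $x_{o(f)}$.
\item A \emph{rule} of player $i$ is either a value $c$ (a constant rule) or a pair $(f,\gamma)$ with $\gamma\in\Gamma$ and $\gamma(o(f))=i$. The \emph{set} of the first is $\{x:x_i=c\}$. The set of the second is $\gamma E_f=\{x:x\circ\gamma\in E_f\}$. A rule \emph{contains} the points of its set.
\item A \emph{profile} $q$ assigns a rule $q_k$ to each player $k$. A \emph{solution} of $q$ is a point contained in all its rules.
\end{itemize}
The group $\Gamma$ permutes rules, profiles and solutions in the evident way.

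A profile $q$ determines labelled ordered trees $\theta_k(q)$, possibly infinite, by
\begin{equation}\label{eq:trees}
\theta_k(q)=\begin{cases}
\text{the leaf }c&\text{if }q_k=c,\\
f\bigl(\theta_{\gamma(1)}(q),\dots,\theta_{\gamma(n)}(q)\bigr)&\text{if }q_k=(f,\gamma).
\end{cases}
\end{equation}
The second line denotes the tree with root label $f$ and the listed subtrees. These equations determine the trees level by level, so they have exactly one solution. This remains true when the leaves in the first line are replaced by prescribed trees.

A state is \emph{sound} if every profile $q$ satisfies the following.
\begin{enumerate}
\item[(U)] $q$ has at most one solution.
\item[(E)] If $y$ solves $q$ and $\theta_j(q)=\theta_k(q)$, then $y_j=y_k$.
\end{enumerate}
Both conditions are trivial if all rules of $q$ are constant. Adding values without entries preserves soundness. So does taking the union of an increasing chain of states, because a violation involves only finitely many values, symbols and entries.

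\paragraph{The two operations}

Let $q$ be a profile without a solution. Let $M\ne\emptyset$ be the set of players with nonconstant rules, say $q_k=(f_k,\gamma_k)$ for $k\in M$. To \emph{solve} $q$, introduce one new value for each distinct tree among the $\theta_k(q)$ with $k\in M$. Let $x_k$ be the value introduced for $\theta_k(q)$ if $k\in M$, and let $x_k:=q_k$ otherwise. Add the entries $(f_k,x\circ\gamma_k)$ for $k\in M$. Then $x$ is a solution of $q$.

\begin{lemma}\label{lem:solve}
Solving a profile without a solution preserves soundness.
\end{lemma}
\begin{proof}
For a new value $a$, let $\theta(a)$ be its tree. For an old value $a$, let $\theta(a)$ be the leaf $a$. Then $\theta$ is injective, and $\theta(x_k)=\theta_k(q)$ for all $k$. The output $z$ of a new entry $(f,p)$ is new, and by \eqref{eq:trees},
\begin{equation}\label{eq:entry}
\theta(z)=f\bigl(\theta(p_1),\dots,\theta(p_n)\bigr).
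\end{equation}
In particular, a new entry is determined by its output.

Let $q'$ be a profile of the new state whose nonconstant rules are $q'_k=(f'_k,\gamma'_k)$ for $k\in M'$, where $M'\neq\emptyset$. Call a solution $y$ of $q'$ \emph{new} if it has a new coordinate, and \emph{old} otherwise. The entries $(f'_k,y\circ\gamma'_k)$ with $k\in M'$ are all new in the first case and all old in the second. If there is an old solution, $q'$ is a profile of the old state. Hence there is at most one old solution, and it satisfies (E).

Let $y$ be a new solution. By \eqref{eq:entry}, the trees $\theta(y_k)$ satisfy the equations \eqref{eq:trees} for $q'$, with each leaf $c$ replaced by $\theta(c)$. So $\theta(y_k)$ is obtained from $\theta_k(q')$ by this replacement. Since $\theta$ is injective, there is at most one new solution, and it satisfies (E).

It remains to rule out that $q'$ has both a new solution $y$ and an old solution $y'$. In that case the constants of $q'$ are old, so $\theta(y_k)=\theta_k(q')$ for all $k$. Moreover, $y_k$ is new exactly when $k\in M'$. By (E) for $y'$, the equality $y_j=y_k$ implies $y'_j=y'_k$. Hence $y'=\varphi\circ y$ for a map $\varphi$ from $\val(y)=\val(x)$ to the old values, and $\varphi$ fixes the old values in its domain.

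Let $k\in M$, and choose $j\in M'$ with $y_j=x_k$. The new entries $(f'_j,y\circ\gamma'_j)$ and $(f_k,x\circ\gamma_k)$ have the same output, so they are equal. Therefore
\[
(f_k,\varphi\circ x\circ\gamma_k)=(f'_j,y'\circ\gamma'_j)
\]
is an old entry. For $k\notin M$, we have $\varphi(x_k)=q_k$. Thus $\varphi\circ x$ solves $q$ in the old state, a contradiction.
\end{proof}

To \emph{link} two points $u,v\in V^N$ \emph{against} $i$, introduce for each $j\ne i$ a new symbol $f_j$ with owner $j$ and $E_{f_j}:=\{u,v\}$.

\begin{lemma}\label{lem:link}
Linking $u$ and $v$ against $i$ preserves soundness if
\begin{enumerate}[(a)]
\item $\val(u)\ne\val(v)$,
\item no element of $\Gamma$ other than the identity fixes both $u$ and $v$, and
\item no existing rule of $i$ contains both $u$ and $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that a profile $q$ has two distinct solutions. Some rule of $q$ uses a new symbol, so the two solutions form a set $\gamma\{u,v\}$ with $\gamma\in\Gamma$. After applying $\gamma^{-1}$, we may assume that they are $u$ and $v$. By (c), $q_i=(f_j,\delta)$ for some $j\ne i$, where $\delta(j)=i$ and $\delta\{u,v\}=\{u,v\}$. By (a), $\delta$ fixes both points. This contradicts (b), so (U) holds.

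For (E), let $y$ solve a profile $q$ that uses a new symbol. By (a), exactly one $w\in\{u,v\}$ has $\val(w)=\val(y)$. Whenever $q_k=(f_j,\gamma)$ with $f_j$ new, we have $y\circ\gamma=w$, and so $y_k=w_j$. Replace every such rule by the constant $w_j$. The result is an old profile $q^\circ$ with solution $y$. The tree $\theta_k(q^\circ)$ is obtained from $\theta_k(q)$ by cutting each branch at its first new symbol $f_j$, if any, and putting the leaf $w_j$ there. Equal trees stay equal under this operation. Hence (E) for $q$ follows from (E) for $q^\circ$.
\end{proof}

\paragraph{The recursion}

A set $U\subset V^N$ is \emph{covered} for $i$ if it is contained in a single rule of $i$, or in a single $D_{ij}$ with $(i\,j)\in\Gamma$. Sets with at most one point are covered.

Start with $\kappa$ values and no symbols, and perform rounds $0,1,2,\dots$. At the start of a round, well-order all existing profiles $q$ and all pairs $(i,U)$ with $U$ a finite set of existing points. Treat them in turn, taking unions at limits.
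\begin{itemize}
\item If $q$ has no solution when its turn comes, solve it.
\item If $U$ is not covered for $i$ when its turn comes, introduce distinct new values $w=(w_j)_{j\ne i}$ and record the \emph{trap} $(i,U,w)$.
\end{itemize}
Each of these two actions begins a \emph{step}, which is completed as follows. Consider in turn every pair of a recorded trap $(i,U,w)$ and an existing value $z$ that has not been considered before. The \emph{target} of the pair is the point $v$ with $v_i=z$ and $v_{-i}=w$. Choose $u\in U$ satisfying the conditions of Lemma \ref{lem:link}, and link $u$ and $v$ against $i$. We show below that such a $u$ exists.

A point is \emph{born} in the step that introduces the last of its values. Points made of initial values are born before all steps. Rearrangements are born together. A target is born in the step in which it is linked, since either its trap or its value $z$ is new in that step. The point $u$ linked to it is born earlier.

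Three facts hold throughout the recursion.
\begin{enumerate}[(F1)]
\item \emph{The targets of two different pairs are not rearrangements of each other.} Different traps use disjoint sets of $n-1$ values, and a point cannot contain both sets because $2(n-1)>n$. For a fixed trap, the multiset of coordinates determines $z$.

\item \emph{Let $u,v\in E_f$ be distinct, with $u$ born no later than $v$. Then the entry $(f,v)$ was created in the step in which $v$ was born, and $(f,u)$ in that step or earlier.} Indeed, $f$ was created by a link. Apart from the earlier-born point of that link, every point enters $E_f$ in the step of its birth. The exceptional point enters when $f$ is created and is born strictly before all the others.

\item \emph{If $(i,U,w)$ is a trap, $U$ never becomes covered for $i$.} This is clear for constants and copycats. Since $|U|\ge2$, (F2) shows that a nonconstant rule containing $U$ already contained it at the end of the step in which the last point of $U$ was born. That step precedes the trap.
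\end{enumerate}

We now show that $u$ can be chosen. Let $v$ be the target of $(i,U,w)$ and $z$. Condition (a) holds for every $u\in U$, because $u$ is born before $v$. By (F1), no previous link has created an entry at a rearrangement of $v$. There are two cases.

Suppose that the step began by recording a trap. Then no nonconstant rule contains $v$, so (c) says only that $u_i\ne z$. If $z$ is not a coordinate of $w$, then $v$ has distinct coordinates and (b) holds. By (F3), some $u\in U$ has $u_i\ne z$. If $z=w_j$, then $u_i\ne z$ for all $u\in U$, and $(i\,j)$ is the only permutation other than the identity that fixes $v$. If $(i\,j)\notin\Gamma$, any $u\in U$ will do. Otherwise, use (F3) to choose $u\in U\setminus D_{ij}$.

Suppose that the step began by solving a profile, with solution $x$. Then $z$ is new and the coordinates of $w$ are old. So $v$ has distinct coordinates, (b) holds, and $u_i\ne z$ for all $u\in U$. If a nonconstant rule contains $v$, then $x$ is a rearrangement of $v$. In that case $x$ has exactly one new coordinate, so solving created only one entry. As $v$ has distinct coordinates, this entry puts $v$ in at most one rule. Thus at most one nonconstant rule of $i$ contains $v$. If there is one, use (F3) to choose $u\in U$ outside it. Then (c) holds.

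The recursion is therefore well-defined, and all its states are sound. Each round has at most $\kappa$ steps. Each step adds finitely many values, at most one trap and at most $\kappa$ symbols. The union of all rounds is thus a sound state with $\kappa$ values.

In this final state, let $S_i$ consist of the sets of the rules of $i$. Every profile was treated in some round, so it has exactly one solution. Taking constant rules for the players other than $i$ shows that each member of $S_i$ is a reaction for $i$. Hence $S$ is a reaction system, and it is invariant under $\Gamma$.

\paragraph{Addable reactions}

Let $G$ be addable for $i$. We first show that every finite $U\subset G$ is covered for $i$. Otherwise, a trap $(i,U,w)$ was recorded. Since $G$ is a reaction for $i$, it contains a point $v$ with $v_{-i}=w$. This point is a target, and it was linked against $i$ to some $u\in U$. The distinct points $u$ and $v$ then lie in $G$ and in $E_{f_j}\in S_j$ for every $j\ne i$, where the $f_j$ are the symbols of that link. This contradicts addability.

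Fix distinct $u,v\in G$, with $u$ born no later than $v$. If a rule $(f,\gamma)$ contains both, (F2) shows that the entry $(f,v\circ\gamma)$ was created in the step in which $v$ was born. That step created only finitely many entries at rearrangements of $v$: at most $n$ by solving and, by (F1), at most $n-1$ by linking. Hence only finitely many rules of $i$ contain both $u$ and $v$.

Let $C_1,\dots,C_m$ list the sets of these rules and the $D_{ij}$ with $(i\,j)\in\Gamma$. If no $C_l$ contains $G$, choose $y^l\in G\setminus C_l$ for each $l$. Then $\{u,v,y^1,\dots,y^m\}$ is a finite subset of $G$ that is not covered, a contradiction. So $G\subset C_l$ for some $l$. Both are reactions for $i$, so $G=C_l$. Together with Proposition \ref{prop:copycat}, this identifies the addable reactions.

\paragraph{The symmetry group}

Fix $i$. Take two points made of initial values, with different $i$th coordinates, one of which has all its coordinates distinct. By (F2), this pair is never covered for $i$, so it gives rise to a trap $(i,U,w)$. Let $v$ be the target of this trap and some initial value. Let $u$ be the point linked to $v$, and let $f_j$ be a symbol of the link. The coordinates of $v$ are distinct, and $u_j\ne v_j$.

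Let $\pi$ be a symmetry of $S$. Then $\pi E_{f_j}$ is the set of a rule of $\pi(j)$ containing $\pi u$ and $\pi v$. Since $u_j\ne v_j$, this rule is not constant, so it is some $(f,\gamma)$. By (F2), the entry $(f,\gamma^{-1}\pi v)$ was created in the step in which $v$ was born. That step began by recording a trap. By (F1), the only rearrangement of $v$ at which it created an entry is $v$ itself. Hence $\gamma^{-1}\pi v=v$, and $\pi=\gamma\in\Gamma$.\qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:fair}}\label{app:main}

Suppose that $T$ is not well-ordered, and fix $t_0\in L$. Let $\nu_0$ be a node of time $t_0$ at which all players have always taken one and the same action. Every permutation fixes $\nu_0$. By Proposition \ref{prop:reduction}, every symmetry of a maximal restriction $R(\mathbf S)$ is a symmetry of the maximal system $S^{\nu_0}$. Since $|X_{t_0}|\ge|A|\ge2$, Proposition \ref{prop:copycat} shows that such a symmetry is not a transposition. This proves (i).

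For (ii), let $\Gamma$ contain no transposition. For every $t\in L$, there is a maximal reaction system on $X_t$ with symmetry group $\Gamma$. If $n\ge3$, this follows from Proposition \ref{prop:construction}. If $n=2$, then $\Gamma$ is trivial, and any maximal system will do by Proposition \ref{prop:copycat}. Assign this system to every node of time $t$. By Proposition \ref{prop:reduction}, the resulting restriction is maximal and has symmetry group $\Gamma$.

If $T$ is well-ordered, there are no nodes. By Lemma \ref{lem:local}, allowing all strategies is then admissible, and this restriction is maximal and anonymous. The rest of the corollary follows from the theorem. For $n=2$, a transitive group contains a transposition. For $n\ge3$, the alternating group is transitive and contains none.\qed

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\paragraph{Part (i)}

Read the players modulo $3$. By Propositions \ref{prop:reduction} and \ref{prop:construction}, it suffices to find, on each nonempty finite set $X$, a maximal reaction system invariant under the rotation $i\mapsto i+1$.

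We begin with $\{0,1\}$. For $e\in\{0,1\}^3$, let $\lambda_i(e):=1$ if $(e_{i+1},e_{i+2})=(0,1)$, and $\lambda_i(e):=0$ otherwise. If the coordinates of $e$ are all equal, every $\lambda_i(e)$ is $0$. Otherwise, exactly one is $1$. Let $B_i$ consist of the reactions $e_i=\varphi_i(\lambda_i(e))$, where $\varphi_i:\{0,1\}\to\{0,1\}$ is arbitrary.

Given three such reactions, put $a:=(\varphi_i(0))_i$, and let $e$ be a common point. If every $\lambda_i(e)$ is $0$, then $e=a$. If $\lambda_i(e)=1$, then $e_{-i}=a_{-i}$, and so $\lambda_i(a)=1$. Hence the only possible common point is $a$ when the coordinates of $a$ are all equal, and $(\varphi_i(1),a_{-i})$ when $\lambda_i(a)=1$. In each case it is a common point. So $B$ is a reaction system, and it is invariant under rotation.

To see that $B$ is maximal, let $e_1=\psi(e_2,e_3)$ be addable. If player $3$ uses the constant $0$, player $2$ can use any function of $e_1$. Thus $\psi(0,0)=\psi(1,0)$, since otherwise player $2$ could use the inverse of $\psi(\cdot,0)$ and produce two common points. If player $2$ uses the constant $1$, player $3$ can use any function of $e_1$, so likewise $\psi(1,0)=\psi(1,1)$. Hence $\psi$ is a function of $\lambda_1$. The other players are handled by rotation.

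Now use induction on $|X|$, the case $|X|=1$ being trivial. Split $X$ into nonempty sets $X^0$ and $X^1$. Let $b(c)$ be the index of the set containing $c$, and apply $b$ to tuples coordinatewise. Reaction systems on a cell $C_e:=\prod_iX^{e_i}$ are defined as on $X^N$. Choose a maximal system $S^e$ on each cell so that the collection is invariant under rotation. For $e=(0,0,0)$ and $e=(1,1,1)$, use the induction hypothesis. The other cells form two orbits of size three, so we may choose a system on one cell of each orbit and rotate it.

Let $S_i$ consist of the reactions $G$ for $i$ such that $b(G)\in B_i$ and $G\cap C_e\in S_i^e$ for all $e\in b(G)$. It contains the constants. Given one such reaction for each player, $B$ selects a single cell $C_e$, and $S^e$ selects a single point in it. So $S$ is a reaction system invariant under rotation.

Let $G$ be addable for player $1$. We show in three steps that $G\in S_1$.
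\begin{itemize}
\item $b(G)$ is a reaction. Otherwise, there are $u,v\in G$ with $b(u_{-1})=b(v_{-1})$ and $b(u_1)\ne b(v_1)$. For $j=2,3$, the reaction that chooses $u_j$ if $b(x_1)=b(u_1)$, and $v_j$ otherwise, belongs to $S_j$. It contains $u$ and $v$, which contradicts addability.
\item $b(G)\in B_1$. Fix $c^0\in X^0$ and $c^1\in X^1$. Lift any reactions in $B_2$ and $B_3$ to the members $x_j=c^{\varphi_j(\lambda_j(b(x)))}$ of $S_2$ and $S_3$. The map $b$ is a bijection from the common points of $G$ and the lifts onto the common points of $b(G)$ and the original reactions. So $b(G)$ is addable to the maximal system $B$.
\item $G\cap C_e\in S_1^e$ for $e\in b(G)$. By the first step, $G\cap C_e$ is a reaction on $C_e$. For $j=2,3$, any member of $S_j^e$ extends to a member of $S_j$ with values in $X^{e_j}$, by using a constant on the other cells. The common points of $G$ and two such extensions lie in $C_e$. So $G\cap C_e$ is addable to the maximal system $S^e$.
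\end{itemize}
By rotation, $S$ is maximal.

\paragraph{Part (ii)}

As in Appendix \ref{app:main}, the symmetries of a maximal restriction are symmetries of a maximal system $S$, which is now a system on $\{0,1\}$. Let $\mathbf 0$ be the zero tuple, and let $\mathbf 1_j$ be the tuple whose only $1$ is in coordinate $j$. For $i\neq j$, say that $i$ \emph{responds} to $j$ if some reaction in $S_i$ contains exactly one of $\mathbf 0$ and $\mathbf 1_j$.

Some player responds to another. Suppose not. Take the constant reaction $\{x:x_1=1\}$ and replace its point $\mathbf 1_1$ by $\mathbf 0$. The result is addable for player $1$, because every reaction of another player in $S$ contains both of these points or neither. By maximality, it belongs to $S_1$. It contains $\mathbf 0$ but not $\mathbf 1_2$, so $1$ responds to $2$, a contradiction.

Let $i$ respond to $j$. If a symmetry exchanged them, $j$ would also respond to $i$. Fix the remaining players at the constant $0$. The two responding reactions then become bijections of $\{0,1\}$, so they have zero or two common points. This is a contradiction.\qed

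\section{Proof of Proposition \ref{prop:kawamori}}\label{app:kawamori}

Let $\sigma$ fit a node $\nu$ of time $t$ for $i$. By Proposition \ref{prop:reduction}, it suffices to show that $G_i(\sigma,\nu)$ is a constant reaction.

By (K1) and fitting, any germs $x_{-i}\in X_t^{N\setminus\{i\}}$ occur in a $t$-consistent history $g\in(A^T)^N$ that agrees with $\nu$ on $T_{\le t}$. By (K3), the germ $c:=[g_i]_t$ is the same for all such histories. By (K2), there is a first cell of the partition that meets $T_{>t}$. So $g_i$ equals a constant $a$ on some $(t,s)$, and $c\in X_t$. Replacing $g_i$ by $a$ on $T_{>t}$ gives a history in $H$ which shows that $(c,x_{-i})\in G_i(\sigma,\nu)$.

Conversely, let $g'\in H$ and $(t,s)$ witness that $x\in G_i(\sigma,\nu)$. Applying (K1) at time $s$ to $g'$ gives a $t$-consistent history that agrees with $g'$ on $T_{<s}$. By (K3), $x_i=c$.\qed

\end{document}
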